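# Wavelet Based Estimation of the Derivatives of a Density under Strong Mixing and $L_\nu$-Bounded Joint Densities: Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a process whose strong mixing coefficients are $O(l^{-\theta})$, whose $\kappa$-dimensional joint densities lie in a ball of $L_\nu$, and whose compactly supported marginal density lies in a ball of $B^s_{p,q}$ with $s>1/p$. For balls that are not too small, we find the minimax $L_r$-risk for the $d$th derivative of the density up to a logarithmic factor. The result covers all $\theta>0$, $\kappa\ge2$ and $1\le \nu,p,q,r\le\infty$ with $s-d>(1/p-1/r)_+$. One nonlinear wavelet estimator attains the rate. It uses the Besov ball but no information on the dependence. For bivariate densities and $\nu>2$, the known sufficient mixing exponent $1+\nu/(\nu-2)$ is the exact threshold for keeping the independent exponent in all these problems. Joint densities of higher order lower the threshold by an explicit amount.

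**Keywords:** Strong mixing; Joint densities; Besov space; Wavelets; Minimax rate; Derivatives of a density

## 1. Introduction

For independent observations, the minimax theory of wavelet density estimation over Besov classes was developed by Donoho *et al.* [6]; see also [9]. Prakasa Rao [15] treated derivatives. For dependent observations, most work gives sufficient conditions under which the independent rates survive.

Leblanc [10] studied the linear wavelet estimator under strong mixing, and Doosti, Niroumand and Afshari [7] extended her analysis to derivatives. Their bounds involve a quadratic characteristic, the variance of block sums. To control it when $\alpha(l)=O(l^{-\theta})$, they assume that the bivariate densities are bounded in $L_\nu$, where the argument needs $\nu>2$, and that
$$\theta>1+\frac{\nu}{\nu-2}. \tag{1.1}$$
Their $L_p$-bound also requires $\theta\ge p(1+s)/s$. A condition like (1.1) appears for kernel estimators in Bosq [2].

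Without joint densities, summable strong mixing suffices for the $L_2$-loss [16], and Viennet [19] obtained the independent $L_p$-rate when $\sum l^{p-2}\beta(l)<\infty$. Dedecker and Merlevède [4] weakened her coefficients and gave upper bounds when the series diverges. Deb and Mukherjee [3] showed that independent rates can persist in some learning problems under non-summable mixing.

These results do not say how much local regularity compensates for how much dependence, or what the best rate is when the compensation fails. We answer both questions up to logarithmic factors, for compactly supported densities in Besov balls with $s>1/p$ and for joint densities of any fixed order. Our upper bound replaces the quadratic characteristic by the mean absolute deviation of block sums, averaged over sets of coefficients. Our lower bound applies to all estimators and uses stationary hidden Markov chains.

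Medians of block estimates were applied to mixing data in [11,12], and the iterated median is from [17]. The use of Grothendieck's theorem for mixing covariances goes back to [5]. Other borrowed tools are credited where they occur.

Section 2 describes the model and the estimator. Section 3 proves the upper and lower bounds. Section 4 derives the sharp mixing thresholds.

## 2. Preliminaries

Let $\phi,\psi$ be an orthonormal scaling function and wavelet, supported in $[0,\omega]$ for an integer $\omega$, with more than $s$ continuous derivatives. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, $\psi_{-1,k}=\phi(\cdot-k)$, and $m_j=2^{\max(j,0)}$. Let $\mathcal K_j$ be the set of $k$ for which $\psi_{j,k}$ does not vanish identically on $[0,1]$. It has at most $\omega m_j$ elements. Write $\beta_{j,k}=\int f\psi_{j,k}$.

Fix $1\le p,q,r\le\infty$, an integer $d\ge0$, and $s$ such that
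$$s>1/p,\qquad s_*:=s-d-(1/p-1/r)_+>0. \tag{2.1}$$
The class $F_{s,p,q}$ consists of the densities $f$ supported in $[0,1]$ with
$$\|f\|_{B^s_{p,q}}:=\big\|\big(m_j^{s+1/2-1/p}\|\beta_{j,\cdot}\|_{\ell_p}\big)_{j\ge-1}\big\|_{\ell_q}\le M.$$
Thus $s$ is the smoothness of $f$ itself. By (2.1) these densities are uniformly bounded. Since the supports at one level have bounded overlap,
$$\Big\|\sum_k x_k\psi_{j,k}^{(d)}\Big\|_r\le Cm_j^{d+1/2-1/r}\|x\|_{\ell_r}. \tag{2.2}$$
In particular, level $j$ of $f^{(d)}$ has $L_r$-norm at most $Cm_j^{-s_*}$.

For $\sigma$-algebras let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. Put
$$\alpha(l)=\sup_t\alpha\big(\sigma(X_i,i\le t),\sigma(X_i,i\ge t+l)\big).$$
Fix $\theta>0$, $c_\alpha>0$, an integer $\kappa\ge2$ and $1\le\nu\le\infty$. Let $\mathcal P$ be the class of processes $\{X_i,i\ge1\}$, not necessarily stationary, that have a common marginal density $f\in F_{s,p,q}$ and satisfy:

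1. *Strong mixing:* $\alpha(l)\le c_\alpha l^{-\theta}$ for all $l\ge1$.
2. *Local regularity:* for all $i_1<\dots<i_\kappa$, the vector $(X_{i_1},\dots,X_{i_\kappa})$ has a density with $L_\nu$-norm at most $c_\nu$.

Put $\tau=1-1/\nu$. The upper bounds use the second condition only through
$$P\{(X_{i_1},\dots,X_{i_\kappa})\in D\}\le c_\nu|D|^\tau, \tag{2.3}$$
where $|D|$ is Lebesgue measure. Hence for $\nu=1$ it may be dropped.

Fix a $C^\infty$ density $f_0\le2$, supported in $[0,1]$, with $f_0\ge1$ on $[1/4,3/4]$. Throughout we assume (2.1) and
$$M\ge2\|f_0\|_{B^s_{p,q}},\qquad c_\nu\ge3^\kappa. \tag{2.4}$$
Condition (2.4) matters only for lower bounds. Constants $c,C$ depend only on the fixed parameters and the wavelet.

**The estimator.** For large $n$ put $h=\lceil2\log_2\ln n\rceil$ and $n_0=\lfloor n/(2\cdot3^h)\rfloor$. Cut the sample into consecutive blocks of length $n_0$ and keep the first $3^h$ odd-numbered ones.

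1. Let $\hat\beta^{(v)}_{j,k}$ be the average of $\psi_{j,k}(X_i)$ over the $v$th retained block.
2. Replace consecutive triples of these $3^h$ numbers by their medians. Repeat until one number $z_{j,k}$ remains.
3. Rank the $z_{j,k}$, $k\in\mathcal K_j$, by decreasing modulus. Clip the one of rank $i$ so that its modulus is at most $R_j\lceil i/2\rceil^{-1/p}$, where $R_j=Mm_j^{-s-1/2+1/p}$. Call the result $\hat\beta_{j,k}$.

We estimate $f^{(d)}$ by the $d$th derivative of
$$\hat f=\sum_{j:\,m_j\le n}\ \sum_{k\in\mathcal K_j}\hat\beta_{j,k}\psi_{j,k}. \tag{2.5}$$
The function $\hat f$ depends on $s,p,M$, but not on $\theta,c_\alpha,\kappa,\nu,c_\nu,d$ or $r$.

For $Z\ge0$ and $0\le a\le1$, let $\mathbf E_aZ=\sup\{\mathbf E\chi Z:0\le\chi\le1,\ \mathbf E\chi\le a\}$. This equals $\int_0^aQ_Z$, where $Q_Z$ is the decreasing quantile function of $Z$. Part (ii) of the next lemma is a form of the Hilbert space version of Rio's covariance inequality [13].

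**Lemma 2.1.** *Let $\mathcal A,\mathcal B$ be generated by two finite groups of the $X_i$, and put $\alpha=\alpha(\mathcal A,\mathcal B)$.*

*(i) For each $\rho>0$ there are $G\in\mathcal A$ and $G'\in\mathcal B$, each of probability at least $1-8\alpha/\rho$, such that*
$$P(E\cap E')\le P(E)P(E')+\rho\sqrt{P(E)P(E')}$$
*for all $E\subset G$ in $\mathcal A$ and $E'\subset G'$ in $\mathcal B$.*

*(ii) Let $U_\xi,V_\xi$ be jointly measurable families of bounded complex variables, measurable for $\mathcal A$ and $\mathcal B$ respectively. Let $\mu$ be $\sigma$-finite, and suppose that $\|U\|^2=\int|U_\xi|^2d\mu$ and $\|V\|^2$ are bounded. Then*
$$\int|\mathbf EU_\xi V_\xi-\mathbf EU_\xi\,\mathbf EV_\xi|\,d\mu\le16\big(\mathbf E_\alpha\|U\|^2\;\mathbf E_\alpha\|V\|^2\big)^{1/2}.$$

**Proof.** Grothendieck's theorem [14, Theorem 2.1] concerns a bounded real bilinear form $\Lambda$ on $C(K)\times C(K')$, with $K,K'$ compact. It gives probability measures $\pi,\pi'$ such that
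$$|\Lambda(u,v)|\le2\|\Lambda\|\,\|u\|_{L_2(\pi)}\|v\|_{L_2(\pi')}.$$
Apply it to the covariance of functions of the two groups, a form of norm at most $4\alpha$.

The inequality extends to bounded Borel functions by approximation in $L_2$ of $\pi$ plus the law of the first group, and likewise for the second. We may set $u,v$ equal to zero on null sets carrying the singular parts of $\pi,\pi'$. So there are variables $D,D'\ge0$, measurable for $\mathcal A,\mathcal B$ and of mean at most 1, such that
$$|\operatorname{cov}(U,V)|\le8\alpha(\mathbf EDU^2\;\mathbf ED'V^2)^{1/2}$$
for bounded real $U,V$ measurable for $\mathcal A,\mathcal B$. Part (i) follows with $G=\{8\alpha D\le\rho\}$ and $G'=\{8\alpha D'\le\rho\}$.

For (ii), first suppose that $\|U\|\le1_E$ and $\|V\|\le1_{E'}$. Separating real and imaginary parts and using Cauchy–Schwarz bounds the integral by $16\alpha$. It is also at most $2\min\{P(E),P(E')\}$. In general, write $U=\int_0^\infty(U/\|U\|)1_{\{\|U\|>x\}}dx$, and similarly for $V$. This gives the bound
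$$16\iint\min\{\alpha,P(\|U\|>x),P(\|V\|>y)\}\,dx\,dy=16\int_0^\alpha Q_{\|U\|}Q_{\|V\|},$$
and Cauchy–Schwarz finishes the proof. ∎

## 3. Main Results

We begin with the moment inequality on which the upper bound rests. For real $m\ge1$, $1/m\le w\le1$ and $0<B\le w$, put $T=(wm^{1-\kappa})^\tau$ and
$$\lambda(B)=\min\Big\{1,\Big(\frac{w^{\kappa\tau}}B\Big)^{\frac1{\kappa-1}}\Big\},\qquad y(B)=\min\Big\{1,\Big(\frac TB\Big)^{\frac1{\kappa-1}}\Big\},$$
$$a(B)=\frac B{\lambda(B)}=\max\big\{B,(Bw^{-\tau})^{\frac{\kappa}{\kappa-1}}\big\}\le1.$$
For $0<\varepsilon\le1$ define
$$I(m,w,\varepsilon)=\max\Big\{1,\ \max_{\varepsilon w\le B\le w}\frac{a(B)^{-1/\theta}B\,y(B)}w\Big\}. \tag{3.1}$$

**Lemma 3.1.** *Let the process belong to $\mathcal P$, and let $\bar\beta_{j,k}$ be the average of $\psi_{j,k}(X_i)$ over $n$ consecutive times. Put $m=m_j$. Let $\mathcal J\subset\mathcal K_j$ have $J$ elements, $1\le J\le m$, and put $w=J/m$. Then for all $0<\varepsilon\le1$,*
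$$\frac1J\sum_{k\in\mathcal J}\mathbf E|\bar\beta_{j,k}-\beta_{j,k}|\le\frac{C\ln(2n)}{\sqrt m}\Big(\varepsilon+\sqrt{\frac{m\,I(m,w,\varepsilon)}n}\Big).$$

To state the rate, define for $0\le u\le1$
$$H(u,b)=u-\Big(1-\frac1\theta\Big)b-\frac{\theta^{-1}(\kappa\tau u-b)_++\big(\tau(\kappa-1+u)-b\big)_+}{\kappa-1},$$
$$\Delta(u)=\max_{u\le b\le u+s-u/p}H(u,b)_+,$$
and
$$\gamma=\min_{0\le u\le1}\ \frac{s-d-u/p+u/r}{2(s-u/p)+1+\Delta(u)}. \tag{3.2}$$

If $m>1$, $w=m^{-u}$ and $B=m^{-b}$, the fraction in (3.1) equals $m^{H(u,b)}$. Hence for $\varepsilon=m^{-s}w^{-1/p}$,
$$\frac{m\,I(m,w,\varepsilon)}{\varepsilon^2}=m^{2(s-u/p)+1+\Delta(u)},\qquad m^dw^{1/r}\varepsilon=m^{-(s-d-u/p+u/r)}. \tag{3.3}$$

**Theorem 3.1.** *Assume (2.1). There is $C$ such that the estimator (2.5) satisfies*
$$\sup_{\mathcal P}P\big\{\|\hat f^{(d)}-f^{(d)}\|_r>(\ln n)^Cn^{-\gamma}\big\}\to0$$
*and, for all large $n$,*
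$$\sup_{\mathcal P}\mathbf E\|\hat f^{(d)}-f^{(d)}\|_r^2\le(\ln n)^C\,n^{-\min(2\gamma,\theta)}.$$

**Theorem 3.2.** *Assume (2.1) and (2.4). There is $c>0$ such that, for all $n\ge2$ and every estimator $\hat g$ based on $X_1,\dots,X_n$,*
$$\sup_{\mathcal P}P\big\{\|\hat g-f^{(d)}\|_r\ge cn^{-\gamma}\big\}\ge\frac17,\qquad\sup_{\mathcal P}\mathbf E\|\hat g-f^{(d)}\|_r^2\ge c\,n^{-\min(2\gamma,\theta)}.$$
*Both bounds hold on the subclass of stationary hidden Markov chains with finitely many hidden states and absolute regularity coefficients $\beta(l)\le c_\alpha l^{-\theta}$.*

**Remark.** For perturbations of width $1/m$ covering a fraction $m^{-u}$ of the support, the sample is worth $n/m^{\Delta(u)}$ independent observations in the worst case. Setting $\Delta=0$ in (3.2) gives the exponent for independent data (see [6] for $d=0$),
$$\gamma_0=\min\Big\{\frac{s-d}{2s+1},\ \frac{s-d-1/p+1/r}{2(s-1/p)+1}\Big\}.$$
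It comes from the dense case $u=0$ or the sparse case $u=1$. Under dependence the hardest case can lie strictly between them. For example, take $\kappa=2$, $\nu=p=\infty$, $s=\theta=1/2$, $d=0$ and $r=4$. Then $\Delta(u)=\min(2u,1)$. Both endpoints give $1/4=\gamma_0$, whereas $u=1/2$ gives $\gamma=5/24$.

**Proof of Lemma 3.1.** Write $I=I(m,w,\varepsilon)$. Sums over $k$ run over $\mathcal J$. For an interval of times $\Gamma$, put $S_k(\Gamma)=m^{-1/2}\sum_{i\in\Gamma}\psi_{j,k}(X_i)$. We use a truncated form of the Fourier representation of $|x|$, as in [1]. For $\zeta>0$ let
$$\Phi(x)=\frac2\pi\int_0^{1/\zeta}\frac{1-\cos\xi x}{\xi^2}\,d\xi.$$
Then
$$|x|-2\zeta\le\Phi(x)\le\min(|x|,x^2/\zeta). \tag{3.4}$$

*Step 1: one interval.* We claim that if $|\Gamma|=t$, then
$$\mathbf E_{\alpha(t)}\sum_k\Phi(S_k(\Gamma))\le Ctw(\varepsilon+I/\zeta). \tag{3.5}$$

Let $A_k=[k/m,(k+\omega)/m)$. Let $N_k$ and $N$ count the $i\in\Gamma$ with $X_i\in A_k$ and $X_i\in\bigcup_kA_k$, respectively. Put $Z_k=(N_k-\kappa)_+$. We have $|S_k|\le CN_k$, and either $N_k\le2\kappa$ or $N_k\le2Z_k$. Therefore
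$$\Phi(S_k)\le C\big\{N_k/\zeta+\min(Z_k,Z_k^2/\zeta)\big\},\qquad\mathbf E\sum_kN_k\le Ctw. \tag{3.6}$$

The $A_k$ in one residue class modulo $\omega$ are disjoint, so $\sum_kZ_k\le\omega(N-\kappa)_+$. The quantity $(N-\kappa)_+^\kappa$ is at most the number of ordered $\kappa$-tuples of distinct times counted by $N$, and the same holds for each $N_k$. Apply (2.3) to the sets $(\bigcup_kA_k)^\kappa$ and $\bigcup_kA_k^\kappa$ to get
$$\mathbf E(N-\kappa)_+^\kappa\le Ct^\kappa w^{\kappa\tau},\qquad\mathbf E\sum_kZ_k^\kappa\le Ct^\kappa T.$$

Let $0\le\chi\le1$ with $\mathbf E\chi\le c_\alpha t^{-\theta}$. By (3.6), the bound $N\le t$, and Hölder's inequality,
$$\mathbf E\chi\sum_kZ_k\le CtB,\qquad B:=\min\{w,\ t^{-\theta},\ t^{-\theta(1-1/\kappa)}w^\tau\}. \tag{3.7}$$
A second application of Hölder's inequality gives
$$\mathbf E\chi\sum_kZ_k^2\le\Big(\mathbf E\chi\sum_kZ_k\Big)^{\frac{\kappa-2}{\kappa-1}}\Big(\mathbf E\sum_kZ_k^\kappa\Big)^{\frac1{\kappa-1}}\le Ct^2B(T/B)^{\frac1{\kappa-1}}.$$
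Since $Z_k\le t$, the left side is also at most $Ct^2B$. The definition of $B$ implies $a(B)\le t^{-\theta}$. Hence
$$\mathbf E\chi\sum_kZ_k^2\le Ct\,a(B)^{-1/\theta}B\,y(B). \tag{3.8}$$
If $B<\varepsilon w$, use (3.7). Otherwise (3.8) is at most $CtwI$. In both cases (3.6) yields (3.5).

*Step 2: two adjacent intervals.* Let $\mu$ be the product of counting measure on $\mathcal J$ and $(2/\pi)\xi^{-2}d\xi$ on $(0,1/\zeta)$. Put $\varphi_\Gamma(k,\xi)=\mathbf Ee^{\mathrm i\xi S_k(\Gamma)}$. If $\Gamma$ is the union of adjacent intervals $\Gamma'<\Gamma''$, we claim that
$$\|\varphi_\Gamma-\varphi_{\Gamma'}\varphi_{\Gamma''}\|_{L_1(\mu)}\le C|\Gamma|w(\varepsilon+I/\zeta). \tag{3.9}$$

For $i\ge0$, let $\Gamma'_i$ consist of the times in $\Gamma'$ whose distance from $\Gamma''$ lies in $[2^i,2^{i+1})$. Put
$$U_i=\big(e^{\mathrm i\xi S_k(\Gamma'_i)}-1\big)\prod_{i'>i}e^{\mathrm i\xi S_k(\Gamma'_{i'})}.$$
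Then $\sum_iU_i=e^{\mathrm i\xi S_k(\Gamma')}-1$ and $\|U_i\|^2=2\sum_k\Phi(S_k(\Gamma'_i))$. Define $V_i$ symmetrically from $\Gamma''$.

The times entering $U_i$ and $V_{i'}$ are at distance at least $\max(2^i,2^{i'})$, and $|\Gamma'_i|\le2^i$. By Lemma 2.1(ii) and (3.5), their covariance has $L_1(\mu)$-norm at most $C2^{(i+i')/2}w(\varepsilon+I/\zeta)$. Summing over $2^i,2^{i'}\le|\Gamma|$ proves (3.9).

*Step 3: comparison with independent variables.* Halve the interval $\Gamma$ of $n$ times repeatedly. Characteristic functions have modulus at most 1, so (3.9) gives
$$\Big\|\varphi_\Gamma-\prod_{i\in\Gamma}\varphi_{\{i\}}\Big\|_{L_1(\mu)}\le Cnw\ln(2n)(\varepsilon+I/\zeta).$$
This norm bounds the difference between $\sum_k\mathbf E\Phi(S_k-\mathbf ES_k)$ and its value for independent observations. By (3.4) the latter value is at most $Cnw/\zeta$. Using (3.4) again,
$$\sum_k\mathbf E|S_k-\mathbf ES_k|\le2J\zeta+Cnw\ln(2n)(\varepsilon+I/\zeta).$$
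Take $\zeta=(nI/m)^{1/2}$ and multiply by $m^{1/2}/(nJ)$. ∎

Theorem 3.1 needs two more lemmas. Put
$$e_{j,k}=z_{j,k}-\beta_{j,k},\qquad\eta_{j,k}=\max_v\mathbf E|\hat\beta^{(v)}_{j,k}-\beta_{j,k}|,\qquad\bar\alpha=c_\alpha n_0^{-\theta}.$$

**Lemma 3.2.** *Let the depth $h$ be arbitrary, $\bar\alpha\le1/36$ and $x\ge12$.*

*(i) We have $P\{|e_{j,k}|>x\eta_{j,k}\}\le6\bar\alpha+(6/x)^{2^h}$.*

*(ii) Let $\delta>0$, and let $Q\le h$ be an integer with $Q\delta\ge1$, $m_j\bar\alpha^Q\le1$ and $(6/x)^{2^{h-Q}}\le\bar\alpha$. Then*
$$P\{|e_{j,k}|>x\eta_{j,k}\text{ for some }k\in\mathcal K_j\}\le C_Q\,3^h\bar\alpha\,m_j^\delta.$$

**Proof.** The medians form a ternary tree whose leaves are the blocks. For a node $v$, let $E_v$ be the event that its value differs from $\beta_{j,k}$ by more than $x\eta_{j,k}$. At an internal node, $E_v$ implies the corresponding events at two of the children.

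Put $\rho=m_j^{-\delta}$. For each pair of siblings, apply Lemma 2.1(i) to the $\sigma$-algebras generated by the blocks below them. Their mixing coefficient is at most $\bar\alpha$. Let $G_v$ be the intersection of all resulting events for pairs strictly below $v$. This event depends only on the blocks below $v$, and does not depend on $k$. At the root, its complement has probability at most $C3^h\bar\alpha/\rho$.

Let $p_i$ be the maximum of $P(E_v\cap G_v)$ over nodes of height $i$. Then $p_0\le1/x$ and
$$p_{i+1}\le3p_i^2+3\min(\bar\alpha,\rho p_i).$$
Using only the term $\bar\alpha$, induction gives
$$p_i\le\max\{6\bar\alpha,\ \tfrac16(6/x)^{2^i}\}.$$
This induction also works without the events $G_v$, which proves (i).

Under the hypotheses of (ii), $p_i\le6\bar\alpha$ for $i\ge h-Q$. The last $Q$ steps of the recursion therefore give
$$p_h\le6\bar\alpha(18\bar\alpha+3\rho)^Q\le C_Q\bar\alpha/m_j.$$
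Sum over $k$ and add the probability of the one exceptional event. ∎

For a vector $x$, let $x^*(i)$ be the $i$th largest modulus of its coordinates, and zero beyond its length.

**Lemma 3.3.** *For every sample and every $f\in F_{s,p,q}$, we have $\|\hat\beta_{j,\cdot}-\beta_{j,\cdot}\|_{\ell_r}\le6\|e_{j,\cdot}\|_{\ell_r}$ and*
$$\|\hat\beta_{j,\cdot}-\beta_{j,\cdot}\|_{\ell_r}\le C(j+2)\max_{1\le J\le m_j}J^{1/r}\min\{e_j^*(J),R_jJ^{-1/p}\}.$$

**Proof.** Omit $j$. We use $(x+x')^*(i+i'-1)\le x^*(i)+x'^*(i')$ and $\beta^*(i)\le Ri^{-1/p}$. They give
$$z^*(i)\le R\lceil i/2\rceil^{-1/p}+e^*(\lceil i/2\rceil).$$
Thus clipping moves the coordinate of rank $i$ by at most $e^*(\lceil i/2\rceil)$. Consequently $(\hat\beta-z)^*(2J-1)\le e^*(J)$. Also $\hat\beta^*(2J-1)\le RJ^{-1/p}$. Hence
$$(\hat\beta-\beta)^*(3J-2)\le2\min\{e^*(J),RJ^{-1/p}\}.$$
Take $\ell_r$-norms. For the second assertion, use monotonicity for $m_j<J\le\omega m_j$ and the bound $\sum_{J\le m_j}1/J\le C(j+2)$. ∎

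**Proof of Theorem 3.1.** Let $W_j$ be the $L_r$-norm of level $j$ of $\hat f^{(d)}-f^{(d)}$. By (2.2) and Lemma 3.3, we always have
$$W_j\le C(j+2)m_j^{-s_*}. \tag{3.10}$$
The levels with $m_j>n$ contribute at most $Cn^{-s_*}$. This is at most $Cn^{-\gamma}$, because the denominator in (3.2) is at least 1.

For $m=m_j\le n$, let $\Omega_j$ be the event that $|e_{j,k}|\le12\eta_{j,k}$ for all $k$. Apply Lemma 3.1 in each block, with $\mathcal J$ indexing the $J$ largest $\eta_{j,k}$, and add over the blocks. Since $3^h$ and $n/n_0$ are bounded by powers of $\ln n$, Lemma 3.3 and (2.2) give on $\Omega_j$
$$W_j\le(\ln n)^C\sup_{1/m\le w\le1}m^dw^{1/r}\min\Big\{m^{-s}w^{-1/p},\ \inf_{0<\varepsilon\le1}\Big(\varepsilon+\sqrt{\frac{mI(m,w,\varepsilon)}n}\Big)\Big\}. \tag{3.11}$$

We show that the supremum is at most $2n^{-\gamma}$. Fix $w$. For $x\ge1/w$ put
$$\varepsilon(x)=x^{-s}w^{-1/p}\le1,\qquad n(x)=\frac{xI(x,w,\varepsilon(x))}{\varepsilon(x)^2}.$$
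The function $n(x)$ is continuous and tends to infinity. By (3.2) and (3.3),
$$x^dw^{1/r}\varepsilon(x)\le n(x)^{-\gamma}.$$
Let $x_0$ be the least $x\ge1/w$ with $n(x)\ge n$. If $m\ge x_0$, the first term of the minimum gives the bound $n^{-\gamma}$, because $s>d$.

If $m<x_0$, then $n(x_0)=n$. For fixed $w$ and $\varepsilon$, the function $m\mapsto mI(m,w,\varepsilon)$ is nondecreasing: $a(B)$ does not involve $m$, and $my(B)$ is nondecreasing since $\tau\le1$. With $\varepsilon=\varepsilon(x_0)$, the second term of the minimum is therefore at most $2\varepsilon(x_0)$. This gives the bound $2n^{-\gamma}$.

Summing over levels, we obtain
$$\|\hat f^{(d)}-f^{(d)}\|_r\le(\ln n)^Cn^{-\gamma}+C\sum_{m_j\le n}(j+2)m_j^{-s_*}1_{\Omega_j^c}.$$
Fix $\delta>0$ and an integer $Q>\max(1/\delta,1/\theta)$. Since $2^h\ge(\ln n)^2$, Lemma 3.2(ii) applies with $x=12$ for large $n$. It gives
$$P(\Omega_j^c)\le(\ln n)^Cn^{-\theta}m_j^\delta.$$
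With $\delta=\theta/2$, a union bound proves the first assertion. With $\delta=s_*$, Minkowski's inequality proves the second. ∎

**Proof of Theorem 3.2.** We use Assouad's method [18]. Chains with long holding times are a classical source of counterexamples under mixing [8]. Here the hidden state also controls how many cells are visited, and how often, so that the joint densities remain bounded in $L_\nu$.

*Step 1: the marginals.* Let $u$ attain the minimum in (3.2). By (3.3) we can choose a real $m>1$ such that $w=m^{-u}$, $\varepsilon=m^{-s}w^{-1/p}$ and $I=I(m,w,\varepsilon)$ satisfy
$$n\varepsilon^2=mI,\qquad m^dw^{1/r}\varepsilon=n^{-\gamma}. \tag{3.12}$$
Let $J=\lceil mw\rceil$, and choose $j$ with $4\omega m\le2^j<8\omega m$. Take adjacent intervals $A_1,\dots,A_J$ of length $\omega2^{-j}$, starting at $1/4$. Their union $A$ lies in $[1/4,3/4]$, and $w/8\le|A|\le w/2$. Let $g_i$ be a level-$j$ wavelet supported in $A_i$, normalized so that $\|g_i\|_\infty=1$. For $\sigma\in\{-1,1\}^J$ put
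$$f_\sigma=f_0+c_1\varepsilon\sum_i\sigma_ig_i.$$
The perturbation has Besov norm at most $Cc_1$. So $f_\sigma\in F_{s,p,q}$ and $f_\sigma\le3$ for small $c_1$.

We construct processes $P_\sigma\in\mathcal P$ with marginals $f_\sigma$ such that changing one sign changes the law of the sample by Kullback–Leibler divergence at most $1/2$. If $I=1$, independent observations suffice, since the divergence is at most $Cc_1^2n\varepsilon^2/m=Cc_1^2$. From now on suppose that $I>1$.

*Step 2: the process.* Let $B$ attain the maximum in (3.1), and write $a,\lambda,y$ for the values at $B$. Put $l=a^{-1/\theta}\ge1$ and $L=\lceil\lambda/y\rceil$. Since $1\le\lambda/y\le(mw)^\tau$, we have $L\le\min(J,2\lambda/y)$. We shall choose $c_0\le1/8$ small, and then $c_1/c_0$ small. Define
$$\tilde f=\frac{f_0-c_0B\,1_A/|A|}{1-c_0B},\qquad\delta=\frac{c_1\varepsilon|A|}{c_0B}\le\frac{c_1}{2c_0}\le\frac12.$$
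Then $\tilde f$ is a density, because $B\le w$.

A *label* is a pair $(i,\xi)$, where $i$ is uniform on $\{1,\dots,J\}$ and, given $i$, the sign $\xi$ has mean $\delta\sigma_i$. The density attached to it is $(1_{A_i}+\xi g_i)/|A_i|$.

A *state* is idle with probability $1-c_0a$. Otherwise it is a list of $L$ independent labels. The hidden chain starts from this law. At each step it is redrawn independently from this law with probability $1/l$, and otherwise it stays unchanged.

Given the chain, the observations are independent. In the idle state they have density $\tilde f$. In any other state, an observation has density $\tilde f$ with probability $1-\lambda$. With probability $\lambda$ it picks one of the $L$ positions of the list uniformly and is drawn from the density of that label.

The process is stationary. Since $a\lambda=B$, its marginal density is
$$(1-c_0B)\tilde f+\frac{c_0B}{|A|}\Big(1_A+\delta\sum_i\sigma_ig_i\Big)=f_\sigma.$$

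*Step 3: mixing.* The $t$-step transition of the hidden chain is a mixture of the identity, with weight $(1-1/l)^t$, and the stationary law. The latter has an atom of mass $1-c_0a$. Hence, for small $c_0$, the observations satisfy
$$\alpha(t)\le\beta(t)\le2c_0a(1-1/l)^t\le2c_0l^{-\theta}e^{-t/l}\le c_\alpha t^{-\theta}. \tag{3.13}$$

*Step 4: joint densities.* Fix $\kappa$ times and condition on when the state is redrawn. The times split into independent groups, each sharing one state. It suffices to show that the density of a group of $t\le\kappa$ observations has $L_\nu$-norm at most $3^t$.

This density is a mixture. The component in which no observation uses a label contributes at most $\|\tilde f\|_\infty^t\le(2/(1-c_0))^t$. In any other component, a given set of $e$ observations uses labels. They are partitioned in a given way into $z$ classes according to the position picked, where $1\le z\le e\le\kappa$. Such a component has weight at most $c_0a\lambda^eL^{z-e}$, and its classes are independent.

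A class of size $e'$ has density at most $2^{e'}/(J|A_1|^{e'})$, supported on a set of measure $J|A_1|^{e'}$. Its $L_\nu$-norm is thus at most $C(m^{e'}/J)^\tau$. So the component contributes at most
$$Cc_0\cdot a\lambda^eL^{z-e}m^{e\tau}(mw)^{-z\tau}.$$
The logarithm of the second factor is affine in $(e,z)$. At the vertices $(1,1)$, $(\kappa,\kappa)$ and $(\kappa,1)$ of the triangle $1\le z\le e\le\kappa$, that factor equals
$$Bw^{-\tau},\qquad B\lambda^{\kappa-1}w^{-\kappa\tau},\qquad B(\lambda/L)^{\kappa-1}/T.$$
These are at most 1, by $B\le w$, the definition of $\lambda$, and $\lambda/L\le y$, respectively. The number of components is bounded in terms of $\kappa$. Hence the norm is at most $(2/(1-c_0))^t+Cc_0\le3^t$ for small $c_0$, and $P_\sigma\in\mathcal P$.

*Step 5: information.* Revealing the redrawing times and the states can only increase the divergence. Given these, the law of the observations does not depend on $\sigma$. Changing one sign changes the law of a label by divergence at most $4\delta^2/J$. The expected number of labels drawn is at most $(1+n/l)c_0aL$. By (3.12) and $I=lBy/w$,
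$$\frac{naL\delta^2}{lJ}\le\frac{c_1^2}{2c_0^2}\cdot\frac{n\varepsilon^2w}{m\,lBy}=\frac{c_1^2}{2c_0^2}.$$
Together with $L\le J$, this bounds the divergence by $3c_1^2/c_0^2$, which we make at most $1/2$.

*Step 6: the loss.* We now treat both cases $I=1$ and $I>1$. Given $\hat g$, let $\hat\sigma_i$ be the sign that best fits $\hat g$ in $L_r(A_i)$. Let $\sigma$ be uniform. By Pinsker's inequality, each $\hat\sigma_i$ is wrong with probability at least $1/4$. So with probability at least $1/7$, at least $J/8$ signs are wrong.

A wrong sign forces an error of at least $c_1\varepsilon\|g_i^{(d)}\|_r\ge c\varepsilon m^{d-1/r}$ in $L_r(A_i)$. The total loss is then at least $c\varepsilon m^dw^{1/r}=cn^{-\gamma}$. This proves the first assertion, and the lower bound $cn^{-2\gamma}$ for the risk.

*Step 7: the term $n^{-\theta}$.* Fix $f_1\in F_{s,p,q}$ with $f_1\ne f_0$ and $f_1\le\min(2f_0,3)$. Put $a_0=c_0n^{-\theta}$. Use a two-state chain redrawn with probability $1/n$. A state of probability $a_0$ emits $f_1$, and the other emits $(f_0-a_0f_1)/(1-a_0)$.

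The marginal is $f_0$, the $\kappa$-dimensional densities are at most $3^\kappa$, and (3.13) holds with $l=n$. The law of the sample dominates $a_0(1-1/n)^{n-1}\ge a_0/3$ times the law of an independent sample from $f_1$. The risks under these two processes therefore add up to at least $(a_0/6)\|f_1^{(d)}-f_0^{(d)}\|_r^2=cn^{-\theta}$. ∎

## 4. Discussion of the Assumptions

We now determine when the independent exponent is retained. If $\theta\ge1$, then $2\gamma\le2\gamma_0<\theta$, so the question is the same in probability and in mean square. Put $\bar\tau=\max(\tau,1/\kappa)$ and, for $2\le p\le\infty$,
$$\theta_p=\max\Big\{\frac{\kappa\bar\tau}{\kappa\bar\tau-1+2/p},\ \frac{\kappa(1-\bar\tau)}{\kappa\bar\tau-1+2(\kappa-1)/p}\Big\}\in[1,\infty].$$

**Theorem 4.1.** *(i) Let $r=p\in[2,\infty]$. If $\theta\ge\theta_p$, then $\gamma=\gamma_0$. If $\theta<\theta_p$ and $s-1/p\ge\kappa\tau-1$, then $\gamma<\gamma_0$.*

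*(ii) We have $\gamma=\gamma_0$ for all $s,p,r,d$ satisfying (2.1) if and only if $\theta\ge\theta_\infty$.*

**Proof.** For $r=p$ the numerator in (3.2) is constant. Hence $\gamma=\gamma_0$ exactly when $\Delta(u)\le2u/p$ for all $u$. Direct calculation gives
$$H(1,\kappa\bar\tau)=1-\Big(1-\frac1\theta\Big)\kappa\bar\tau,\qquad H(1,1)=\frac{\kappa(1-\bar\tau)/\theta-(\kappa\bar\tau-1)}{\kappa-1}.$$
Let $H_0$ be the maximum of these two numbers and zero. Then $H_0\le2/p$ is equivalent to $\theta\ge\theta_p$.

For $\theta\ge1$, the function $H(1,\cdot)$ is affine on $[1,\kappa\bar\tau]$ and nonincreasing afterwards. Since $\tau(\kappa-1+u)\ge\kappa\tau u$, we have $H(u,b)\le uH(1,b/u)$ for $u>0$. Also $H(0,b)\le0$. Thus
$$H(u,b)\le uH_0\qquad(b\ge u,\ \theta\ge1). \tag{4.1}$$
This proves sufficiency in (i), and shows that $\Delta\equiv0$ when $\theta\ge\theta_\infty$.

If $s-1/p\ge\kappa\tau-1$, both $b=1$ and $b=\kappa\bar\tau$ are admissible at $u=1$. Then $\Delta(1)\ge H_0$, which proves necessity in (i). The case $p=r=\infty$ gives necessity in (ii). ∎

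**Comment.** We have $\theta_\infty=\infty$ for $\nu\le\kappa/(\kappa-1)$, and otherwise
$$\theta_\infty=\frac{\kappa\max(\nu-1,1)}{(\kappa-1)\nu-\kappa}.$$
For $\kappa=2$ this is the constant in (1.1), so no estimator can improve that constant uniformly over smoothness and loss. Higher orders do improve it. Bounded $\kappa$-dimensional densities give $\theta_\infty=\kappa/(\kappa-1)$. For $\nu=2$, no polynomial rate suffices with $\kappa=2$, whereas $\theta_\infty=3$ with $\kappa=3$.

For finite $p$, the logarithmic factor can be removed above the threshold.

**Theorem 4.2.** *Let $2\le r=p<\infty$ and $\theta>\theta_p$. In (2.5), use a sufficiently large fixed depth $h$ and keep only the levels with $m_j\le n^{1/(2s+1)}$. Then for all large $n$,*
$$\sup_{\mathcal P}\mathbf E\|\hat f^{(d)}-f^{(d)}\|_p^2\le Cn^{-2(s-d)/(2s+1)}.$$

**Proof.** Here $\theta>1$ and $H_0<2/p$. By (4.1), the fraction in (3.1) is at most $w^{-H_0}$ for all $0<B\le w$.

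Use the notation of the proof of Lemma 3.1. We have $S_k^2\le C(N_k+Z_k^2)$ and $\sum_kS_k^2\le Ct^2$. So (3.6) and (3.8) give
$$\mathbf E_{\alpha(t)}\sum_kS_k(\Gamma)^2\le Ct\min(w^{1-H_0},t^{1-\theta})\le Cw^{1-H_1}t^{1-\delta}$$
for some $H_1\in[H_0,2/p)$ and $\delta\in(0,1)$. The last step bounds the minimum by a weighted geometric mean.

Split adjacent intervals into the pieces of Step 2 of that proof, and apply Lemma 2.1(ii) with counting measure. This yields
$$\sum_k|\operatorname{cov}(S_k(\Gamma'),S_k(\Gamma''))|\le Cw^{1-H_1}|\Gamma|^{1-\delta}.$$
Repeated halving now produces a geometric series, so $\sum_k\operatorname{var}S_k(\Gamma)\le C|\Gamma|w^{1-H_1}$. The number of blocks is fixed, and therefore $\eta_j^*(J)\le Cn^{-1/2}(J/m_j)^{-H_1/2}$ for $J\le m_j$. Since $pH_1<2$,
$$\sum_k\eta_{j,k}^p\le Cm_jn^{-p/2}.$$

Take $h=h_1+Q$, with integers $h_1,Q$ such that $2^{h_1}>p$ and $Q\ge\max(1,1/s_*)$. Put $x=6\bar\alpha^{-1/2^{h_1}}$, and let $\Omega_j$ be the event that $|e_{j,k}|\le x\eta_{j,k}$ for all $k$. Lemma 3.2(ii) gives $P(\Omega_j^c)\le Cn^{-\theta}m_j^{s_*}$. Integrating the tail bound of Lemma 3.2(i) gives
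$$\mathbf E|e_{j,k}|^p1_{\Omega_j}\le C\eta_{j,k}^p(1+\bar\alpha x^p)\le C\eta_{j,k}^p.$$
By Lemma 3.3, (2.2) and (3.10),
$$(\mathbf EW_j^2)^{1/2}\le Cm_j^{d+1/2}n^{-1/2}+C(j+2)m_j^{-s_*/2}n^{-\theta/2}.$$
Sum over the retained levels. The omitted levels add at most $Cn^{-(s-d)/(2s+1)}$. ∎

For example, with bounded bivariate densities and $p=r=4$, the independent rate holds for $\theta>4/3$. If $s\ge5/4$, no estimator attains it for $\theta<4/3$. The conditions of [7] require $\theta>4$ in this case.

Finally, we determine when local regularity allows non-summable mixing for the $L_2$-loss.

**Theorem 4.3.** *Let $p=r=2$ and $\nu\ge2$. There exists $\theta<1$ for which the mean square exponent $\min(2\gamma,\theta)$ equals $2(s-d)/(2s+1)$ if and only if*
$$s<(\kappa-1)(1-1/\nu).$$

**Proof.** Let $\theta<1$. If $s\ge(\kappa-1)\tau$, then $\Delta(0)\ge H(0,s)=(1/\theta-1)s>0$, so $\gamma<\gamma_0$.

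Suppose instead that $s<(\kappa-1)\tau$. Since $\tau\ge1/2$, every admissible $b\le s+u/2$ satisfies $\tau(\kappa-1+u)-b\ge(\kappa-1)\tau-s$. Hence
$$H(u,b)-u\le\Big(\frac1\theta-1\Big)\Big(s+\frac12\Big)-\Big(\tau-\frac s{\kappa-1}\Big).$$
For $\theta$ close to 1 the right side is negative, and also $\theta>2\gamma_0$. Then $\Delta(u)\le u$ for all $u$, so $\gamma=\gamma_0$ and $\min(2\gamma,\theta)=2\gamma_0$. ∎

Outside the range of Theorem 4.2, we have not determined the logarithmic factors. The estimator also requires $s$, $p$ and $M$ to be known.
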